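# Why Data Envelopment Analysis-Based Machines Can Outperform DEA, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Envelopment Analysis-based Machines (DEAM) add a regularization term and an ε-insensitive margin to Data Envelopment Analysis (DEA). In simulations they estimate production frontiers better than DEA, especially with several inputs. In this paper, we identify a mechanism for this gain and determine its asymptotic size, for smooth frontiers with directional inefficiency. The regularization term has no local effect in large samples. The margin matters because it lets the model discard facets of the DEA frontier. With n units and m inputs, a new limit distribution appears when the number of units outside the margin is of order $n^{m/(m+2)}$ and unnecessary hyperplanes are deleted. For every m, one choice of margin cancels the asymptotic bias, and a suitable choice gives a strictly smaller asymptotic mean squared error than DEA. As m grows, the limit distribution approaches a Gumbel law, and the best ratio of the two mean squared errors is $(2\pi^2/3+o(1))/m^2$. No stationary rule for discarding facets, even one that knows the true frontier, improves on this by more than a factor $\pi^2/6+o(1)$.

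**Keywords:** data envelopment analysis; support vector regression; limit distribution; random polytopes; curse of dimensionality

**MSC:** 90C08; 62G20; 60D05

## 1. Introduction

Statistical learning methods give up some fit to the sample in exchange for accuracy outside it. Support Vector Regression does so through two devices: a penalty on the coefficients, and a margin within which errors are ignored (Vapnik [1]).

In efficiency measurement, the standard non-parametric method has neither device. Data Envelopment Analysis (DEA) (Banker et al. [2]) takes the smallest convex and freely disposable technology that contains the observed Decision Making Units (DMUs). Its frontier therefore never exceeds the true one. Guerrero et al. [3] brought both devices into DEA through a quadratic program with one hyperplane per DMU, called Data Envelopment Analysis-based Machines (DEAM); see also [4]. Their simulations show reductions in mean squared error of 5% to 45%, generally larger with several inputs. They also noticed that hyperplanes are repeated at the optimum. This raises a question: which part of the model can produce such a gain, and how large can the gain be?

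Regarding earlier work, DEA itself is well understood. With m inputs and one output, its rate is $n^{-2/(m+2)}$ (see Korostelev et al. [5] for the minimax theory). Its limit distribution was obtained by Gijbels et al. [6], Jeong and Park [7] and Kneip et al. [8], who also give corrections based on estimated curvature or on resampling. We know of no distribution theory for DEAM.

In convex geometry, Ludwig et al. [9] and Kur [10] showed that a polytope allowed to cross the boundary of a ball approximates it better, by a factor of the dimension, than an inscribed or circumscribed one. Kur places independent hyperplanes at a prescribed distance from the center of a known ball, and a double-exponential profile appears in his calculation. This is the closest antecedent of our Theorem 3. In our problem the frontier is unknown, and the hyperplanes are dependent and positioned by the data. Keeping only some constraints of a random convex hull has been considered by Brunel [11], to save computation, and in polar form by Newman [12].

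In this paper, our objective is to answer the question above in large samples. The results are the following:

(a) The regularization term has no local effect. With a fixed margin that leaves a positive fraction of the DMUs outside, DEAM equals DEA at a given point with probability tending to one.

(b) With a margin of critical width, the DMUs outside it select a random subset of the DEA facets. We derive the resulting limit distribution.

(c) For every number of inputs, this selection can cancel the bias of DEA, and it can reduce the mean squared error.

(d) For large m, it divides the mean squared error by about $3m^2/(2\pi^2)$. This is within a factor $\pi^2/6$ of the best stationary selection of facets.

Section 2 gives the background, and Section 3 describes the optimal solutions of DEAM. Section 4 contains the limit distribution, and Section 5 compares the two methods. Sections 6 and 7 discuss the results and conclude. The longer proofs are in Appendix A.

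## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $B_\rho$ for the centered ball of radius $\rho$ in $\mathbb R^m$, and $\kappa_m=\operatorname{vol}(B_1)$.

### 2.1. DEA and DEAM

Consider DMUs $(x_i,y_i)\in\mathbb R^m\times\mathbb R$, $i=1,\dots,n$, with $z_i:=x_i+y_i\mathbf 1\ge0$. Put $e_p(x,y)=w_p\cdot x+\beta_p-\delta_py$. For $C>0$ and $\varepsilon\ge0$, DEAM is model (16) of [3]. Omitting the slacks that vanish at the optimum, it reads

$$
\begin{aligned}
\min\quad& u+v+C\sum_{i=1}^n\xi_i^2\\
\text{s.t.}\quad& \|w_i\|_1\le u,\quad \beta_i\le v,\\
& w_i\ge0,\quad\delta_i\ge0,\quad \|w_i\|_1+\delta_i=1,\\
& 0\le e_i(x_i,y_i)\le e_p(x_i,y_i),\\
& e_i(x_i,y_i)\le\varepsilon+\xi_i,\quad \xi_i\ge0,\qquad i,p=1,\dots,n.
\end{aligned}\tag{1}
$$

The normalization gives $e_p(x,y)=\ell_p(x+y\mathbf 1)-y$, where $\ell_p(z)=w_p\cdot z+\beta_p$. Thus the directional distance along $(-\mathbf 1,1)$ used in [3] is a vertical distance in the coordinates $(z,y)$.

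Let $\mathcal L$ be the set of functions $\ell(z)=w\cdot z+\beta$ with $w\ge0$, $\|w\|_1\le1$ and $\ell(z_i)\ge y_i$ for all $i$. The two estimated frontiers are

$$\hat\varphi_{DEA}(z)=\min_{\ell\in\mathcal L}\ell(z),\qquad \hat\varphi_{DEAM}(z)=\min_{p}\ell_p(z).$$

The DEA score of DMU $i$ is $d_i=\hat\varphi_{DEA}(z_i)-y_i$.

### 2.2. The Data Generating Process

We let inefficiency act in the direction in which it is measured, as in Kuosmanen and Johnson [13]. Fix an input vector $x_0>0$.

**Assumption 1.** The production function $f:\mathbb R^m_+\to\mathbb R_+$ is concave and non-decreasing. Near $x_0$ it is $C^2$ with negative definite Hessian.

**Assumption 2.** The DMUs are independent copies of $(X+D\mathbf 1,\ f(X)-D)$. The vector $X\in\mathbb R_+^m$ is bounded, with a density that is continuous and positive near $x_0$. The inefficiency $D\ge0$ is independent of $X$. Its density $\psi$ is uniformly continuous on $[0,\infty)$, and $\psi(0)>0$.

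Exponential and half-normal inefficiencies are included. They may produce negative outputs, which cause no difficulty in (1).

In the coordinates $(z,y)$, the true frontier is the concave function

$$\varphi(z)=\sup\{y:\ z-y\mathbf 1\ge0,\ y\le f(z-y\mathbf 1)\}.$$

We have $z_i=X_i+f(X_i)\mathbf 1$ and $y_i=\varphi(z_i)-D_i$. Set $z_0=x_0+f(x_0)\mathbf 1$. Differentiating $\varphi(x+f(x)\mathbf 1)=f(x)$ near $x_0$ gives

$$\nabla\varphi=\frac{\nabla f}{1+\|\nabla f\|_1},\qquad J^{\top}\nabla^2\varphi\,J=\frac{\nabla^2f}{1+\|\nabla f\|_1},\qquad J=I+\mathbf 1\nabla f^{\top}.$$

Assumption 1 implies $\nabla f(x_0)>0$. Hence $\nabla\varphi(z_0)>0$, $\|\nabla\varphi(z_0)\|_1<1$, and $Q=-\nabla^2\varphi(z_0)$ is positive definite. The density $g$ of $z_i$ is continuous and positive near $z_0$. The scale of the errors will be

$$b_n=\left(\frac{\sqrt{\det Q}}{n\,g(z_0)\,\psi(0)}\right)^{2/(m+2)}.$$

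### 2.3. The Poisson Hull

Let $q(s)=|s|^2/2$, and let $\eta$ be a Poisson process of unit intensity on $\{(s,t)\in\mathbb R^{m+1}:t>q(s)\}$. Let $G$ be the largest convex function whose graph lies on or below all points of $\eta$.

Almost surely, $G$ is piece-wise affine, and the plane of each facet contains exactly $m+1$ points of $\eta$. The facets project onto a locally finite tessellation of $\mathbb R^m$ by simplices, which we call cells. See Calka et al. [14] and Gusakova et al. [15], Section 3, with $\beta=0$. The law of $\eta$ is invariant under the *shifts* $(s,t)\mapsto(s+s',\,t+s\cdot s'+q(s'))$.

The plane of a facet can be written as

$$a(s)=q(s)+H-|s-c|^2/2 .$$

We call $c$ its center, $H$ its height and $R=\sqrt{2H}$ its radius. The slope of $a$ equals $c$. Its *cap* $\{q(s)<t<a(s)\}$ contains no point of $\eta$ and has volume $V=\kappa_mR^{m+2}/(m+2)$. The cap projects onto its *base* $c+B_R$, which contains the cell. Shifts translate centers and preserve heights.

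We write $a_s,c_s,R_s$ for the plane, center and radius of the facet above $s$.

## 3. The Optimal Solutions of the DEAM Model

Let $(u^*,v^*)$ be part of an optimal solution of (1). Define

$$\mathcal L^*=\{\ell\in\mathcal L:\|w\|_1\le u^*,\ \beta\le v^*\},\qquad d_i^*=\min_{\ell\in\mathcal L^*}\ell(z_i)-y_i\ \ge d_i .$$

We say that $\ell\in\mathcal L^*$ *serves* DMU $i$ if $\ell(z_i)-y_i\le\max\{\varepsilon,d_i^*\}$.

**Proposition 1.** *At the optimum, $\xi_i^*=(d_i^*-\varepsilon)_+$, and each DMU is served by its own hyperplane. Conversely, any finite subfamily of $\mathcal L^*$ that serves all DMUs yields an optimal solution, by assigning to each DMU a member that is lowest at $z_i$.*

**Proof.** Given $(u^*,v^*)$, feasibility implies $\xi_i\ge(d_i^*-\varepsilon)_+$. The stated assignment is feasible and attains all these bounds. A family serving all DMUs exists, since each $d_i^*$ is attained. □

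The next result shows that the total effect of the regularization term does not grow with $n$.

**Proposition 2.** *Every optimal solution satisfies*

$$\sum_{i=1}^n\big[(d_i^*-\varepsilon)_+-(d_i-\varepsilon)_+\big]^2\le\frac{1+\max_i\|z_i\|_\infty}{C}.\tag{2}$$

**Proof.** A hyperplane attaining $d_i$ passes through some observation, so its intercept is at most $\bar y=\max_ky_k$. These hyperplanes are therefore feasible with $u=1$, $v=\bar y$ and $\xi_i=(d_i-\varepsilon)_+$. On the other hand, $u^*\ge0$, and envelopment gives $v^*\ge\bar y-\max_i\|z_i\|_\infty$. Compare the two objective values and use $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. □

By Proposition 1, a DMU outside the margin needs a closest hyperplane, whereas a DMU inside it may borrow one from another DMU. Model (1) therefore does not determine a unique frontier. We single out the solutions that keep no unnecessary hyperplane.

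**Definition 1.** *An optimal solution is irredundant if each of its distinct hyperplanes is the only one among them that serves some DMU.*

Any optimal solution can be made irredundant by deleting hyperplanes one at a time, as long as all DMUs remain served. No further optimization is required.

## 4. The Limit Distribution of DEAM

Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^m$, independent of $\eta$. It will represent the DMUs outside the margin. Keep only the facets of $G$ above points of $\Pi$, and define

$$M_\lambda=\sup_{s\in\Pi}a_s(0),\qquad A(t)=\operatorname{vol}\{s:a_s(0)>t\}.$$

Then $M_\lambda\le G(0)$, and conditioning on $\eta$ gives

$$P(M_\lambda\le t)=E\,e^{-\lambda A(t)}.\tag{3}$$

Three lemmas precede the main theorem of this section. The first adapts the calculation of the volume-weighted cell in [15], Theorem 4.5.

**Lemma 1.** *The facet above the origin has $V\sim\mathrm{Gamma}(m+1,1)$ and $c=RY$. Here $Y$ is independent of $R$ and rotationally invariant, $|Y|<1$, and $E|Y|^2=\frac{2m}{(m+1)(m+4)}$. Moreover,*

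$$G(0)=H(1-|Y|^2),\qquad E\,A(t)=\kappa_m\,E\,(R^2-2t)_+^{m/2}.\tag{4}$$

**Proof.** See Appendix A. □

In particular, $A(t)$ is finite, so the supremum defining $M_\lambda$ is attained.

**Lemma 2.** *The variable $\Lambda=\sup_sR_s/(1+|s|)^{1/2}$ satisfies $P(\Lambda>x)\le Ke^{-x/8}$, where $K$ depends only on $m$.*

**Proof.** See Appendix A. □

From now on, $\varepsilon=\varepsilon_n$ and $C=C_n$ are deterministic and satisfy

$$\inf_nC_n>0,\qquad \lambda_n:=\frac{P(D>\varepsilon_n)}{\psi(0)\,b_n}\longrightarrow\lambda\in(0,\infty].\tag{5}$$

**Lemma 3.** *Let $w_0\cdot z+\beta_0$ be the tangent plane of $\varphi$ at $z_0$. Under Assumptions 1 and 2 and (5), there is $\theta>0$ such that, with probability tending to one, every optimal solution has $u^*>\|w_0\|_1+\theta$ and $v^*>\beta_0+\theta$.*

**Proof.** See Appendix A. □

Part (i) of the following theorem is the known limit of DEA [6–8] in our notation.

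**Theorem 1.** *Under Assumptions 1 and 2 and (5), the following statements hold.*

*(i) $b_n^{-1}(\varphi-\hat\varphi_{DEA})(z_0)$ converges in distribution to $G(0)$.*

*(ii) If $\lambda=\infty$, then with probability tending to one, every optimal solution has $\hat\varphi_{DEAM}(z_0)=\hat\varphi_{DEA}(z_0)$.*

*(iii) If $\lambda<\infty$, then for any measurable choice of irredundant solutions, $b_n^{-1}(\varphi-\hat\varphi_{DEAM})(z_0)$ converges in distribution to $M_\lambda$.*

*The errors in estimating $f(x_0)$, divided by $b_n(1+\|\nabla f(x_0)\|_1)$, have the same limits as in (i) and (iii).*

**Proof.** See Appendix A. □

In case (iii), the number of DMUs with $D_i>\varepsilon_n$ is of order $n^{m/(m+2)}$. For exponential inefficiency with mean $\sigma$, this case is obtained with

$$\varepsilon_n=\sigma\log\frac{\sigma}{\lambda b_n}=\frac{2\sigma}{m+2}\log n+O(1).$$

## 5. Asymptotic Comparison of DEAM and DEA

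Asymptotic bias and asymptotic mean squared error refer here to the first two moments of the limits in Theorem 1. The error $G(0)$ of DEA is always positive, while $M_\lambda$ takes both signs. We start with a fixed number of inputs.

**Theorem 2.** *Let $m\ge1$. Then $M_\lambda$ has finite moments, and:*

*(i) exactly one $\lambda\in(0,\infty)$ gives $EM_\lambda=0$;*

*(ii) for every sufficiently large finite $\lambda$, $E|M_\lambda|<E\,G(0)$ and $EM_\lambda^2<E\,G(0)^2$.*

**Proof.** See Appendix A. □

To measure the gain, we let $m$ grow. Define the typical radius $r$ by $\kappa_mr^{m+2}=(m+1)(m+2)$, and put $\alpha=\kappa_mr^m$. Stirling's formula gives

$$r^2/m\to1/(2\pi e),\qquad \alpha\sim2\pi e\,m.\tag{6}$$

The difficulty in (3) is that nearby facets are dependent. The next lemma shows that this dependence is exponentially weak on average. Let $A_\rho(t)=\operatorname{vol}\{s\in B_\rho:a_s(0)>t\}$.

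**Lemma 4.** *For all $t$ and all $\rho\ge r$,*

$$\operatorname{Var}A_\rho(t)\le4(m+1)\,(0.975)^m\,(r/\rho)^{m/2}\operatorname{vol}(B_\rho)^2 .$$

**Proof.** See Appendix A. □

**Theorem 3.** *Let $m\to\infty$. Then $G(0)/m\to1/(4\pi e)$ in $L^2$. If $\lambda=\lambda(m)$ satisfies $2\pi e\,m\lambda\to\mu\in(0,\infty)$, then*

$$P(2\pi e\,M_\lambda\le x)\to\exp(-\mu e^{-x}),\qquad EM_\lambda^2\to\frac{\pi^2/6+(\gamma+\log\mu)^2}{(2\pi e)^2},\tag{7}$$

*where $\gamma$ is Euler's constant. Moreover,*

$$\inf_{\lambda>0}\frac{EM_\lambda^2}{E\,G(0)^2}=\frac{2\pi^2}{3m^2}\,(1+o(1)).\tag{8}$$

**Proof.** See Appendix A. □

Thus the normalized error of DEA grows linearly with the number of inputs, while that of a well-tuned DEAM stays bounded.

DEAM selects facets blindly, according to where the very inefficient DMUs happen to lie, so one might expect a careful selection to do much better. Call a random non-empty set $\mathcal S$ of facets of $G$ a *stationary selection* if its law is invariant under the shifts. It may depend on $\eta$, on the true frontier $q$ and on additional randomness. Let $M_{\mathcal S}$ be the supremum of $a(0)$ over its planes.

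**Theorem 4.** *With the infimum taken over all stationary selections,*

$$\liminf_{m\to\infty}\ \inf_{\mathcal S}EM_{\mathcal S}^2\ \ge\ \frac1{(2\pi e)^2}=\frac6{\pi^2}\lim_{m\to\infty}\ \inf_\lambda EM_\lambda^2 .$$

**Proof.** See Appendix A. □

## 6. Discussion

The two devices that DEAM takes from Support Vector Regression behave differently. The penalty $u+v$ becomes locally inactive. The margin allows facets to be discarded, and the resulting upward error offsets the downward error of DEA. With many inputs both errors are nearly deterministic, so they can cancel almost completely. This is consistent with the repeated hyperplanes and the dependence on the number of inputs reported in [3].

There are three consequences for implementation.

1. A fixed finite grid of margins with $P(D>\varepsilon)>0$ eventually reproduces DEA at $z_0$, whichever value is selected. The margin has to change with $n$.
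2. Unnecessary hyperplanes should be deleted. The optimal solution in which every DMU keeps a closest hyperplane also reproduces DEA at $z_0$ (Step 3 of the proof of Theorem 1).
3. Precise tuning is not needed for large $m$. By (7), missing the best $\lambda$ by a constant factor preserves the order $m^{-2}$ in (8).

As for the curse of dimensionality, the rate remains $n^{-2/(m+2)}$. Because this rate is slow, the constant matters. By (8), DEA needs $m^{m/2+o(m)}$ times as many DMUs to match the asymptotic mean squared error of the best DEAM.

Our analysis has limitations. The results are pointwise and concern moments of limit distributions. The limit in $n$ is taken before the limit in $m$, so (8) is not a prediction for small samples. Inefficiency is directional, and the margin is deterministic rather than cross-validated. Finally, Theorem 4 concerns selections of DEA facets. It makes no comparison with estimators that use smoothness to shift the frontier, such as those in [6–8].

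## 7. Conclusions and Future Work

We have derived the limit distribution of DEAM and shown that its margin can improve on DEA for every number of inputs. The improvement in mean squared error is of order $m^2$, and it is nearly the largest that a stationary selection of facets can give.

Three problems remain open. The first is whether cross-validation finds the critical margin. The second is whether the factor $\pi^2/6$ between Theorems 3 and 4 can be reduced. The third is the extension to several outputs.

## Appendix A

**Proof of Lemma 1.** Let $F$ denote a set of $m+1$ points above $q$. By the multivariate Mecke formula (Last and Penrose [16], Theorem 4.4), the vertex set of the facet above $s$ has law

$$P_s(dF)=\mathbb 1\{s\in\operatorname{cell}(F)\}\,e^{-V(F)}\,dF,\tag{A1}$$

where $dF$ is Lebesgue measure divided by $(m+1)!$.

Take $s=0$. Write the projected vertices as $c+RU_j$ with $U_j\in B_1$, and let $\Delta$ be the volume of $\operatorname{conv}(U_0,\dots,U_m)$. Replacing the vertical coordinates by $(c,H)$ has Jacobian $m!R^m\Delta$. With $c=RY$, (A1) becomes proportional to

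$$e^{-V}R^{m(m+3)}\,dH\ \cdot\ \Delta\,\mathbb 1\{-Y\in\operatorname{conv}(U_j)\}\,dU\,dY .$$

The first factor is proportional to $V^me^{-V}dV$. The second says that $(U_j)$ has density proportional to $\Delta^2$, and that $-Y$ is uniform in their simplex. Hence

$$E|Y|^2=\frac{2E\sum_j|U_j|^2+E\sum_{j\ne k}U_j\cdot U_k}{(m+1)(m+2)} .$$

Since $\Delta^2$ is proportional to $\det[(1,U_j)]^2$, the $U_j$ form a determinantal process [17]. Its kernel is $N(s,s')=1+(m+2)s\cdot s'$ with respect to the uniform probability on $B_1$. Its one-point and two-point intensities are $N(s,s)$ and $N(s,s)N(s',s')-N(s,s')^2$. Therefore

$$E\sum_j|U_j|^2=\frac m{m+2}+\frac{m(m+2)}{m+4},\qquad E\sum_{j\ne k}U_j\cdot U_k=-\frac{2m}{m+2},$$

which gives $E|Y|^2$.

Finally, by shift invariance, $a_s(0)$ has the law of $(R^2-|s+c|^2)/2$. The first identity in (4) is the case $s=0$. Integrating $P(a_s(0)>t)$ over $s$ gives the second. □

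**Proof of Lemma 2.** It suffices to take $x\ge4\sqrt m$. Suppose that $R=R_s>x(1+|s|)^{1/2}$. The ball $c_s+B_{R/2}$ contains a cube $k+[0,1]^m$ with $k\in\mathbb Z^m$, and

$$1+|k|\le1+|s|+2R\le3R^2/x .$$

Over this cube, the cap has thickness at least $3R^2/8\ge x(1+|k|)/8$. Since the cap is empty, $P(\Lambda>x)\le\sum_ke^{-x(1+|k|)/8}\le Ke^{-x/8}$. □

**Proof of Lemma 3.** Let $\tau_z$ be the tangent plane of $\varphi$ at $z$, and let $\Psi(\ell)$ denote either $w\cdot\mathbf 1$ or $\beta$. The gradient of $z\mapsto\Psi(\tau_z)$ at $z_0$ is $-Q\mathbf 1$ or $Qz_0$, and both are non-zero. So there are $z_1$ near $z_0$ and $\theta>0$ with $\Psi(\tau_{z_1})=\Psi(\tau_{z_0})+2\theta$. Fix a small closed ball $B$ around $z_1$.

Consider affine functions with $\|w\|_1\le1$ such that $\ell\ge\varphi-\sigma$ on $B$, and $\ell(z)\le\varphi(z)+\sigma$ for some $z$ with $|z-z_1|\le\sigma$. As $\sigma\to0$, their limit points support $\varphi$ at $z_1$ and so equal $\tau_{z_1}$. Fix $\sigma$ so small that all of them satisfy $\Psi(\ell)>\Psi(\tau_{z_0})+\theta$.

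The graph of $\varphi$ over $B$ lies in the support of the data, and the members of $\mathcal L$ are uniformly Lipschitz. Hence, with probability tending to one, all of them satisfy $\ell\ge\varphi-\sigma$ on $B$.

On this event, suppose that the relevant bound, $u^*$ or $v^*$, is at most $\Psi(\tau_{z_0})+\theta$. Then $d_i^*\ge D_i+\sigma$ whenever $|z_i-z_1|\le\sigma$. For these DMUs we also have $d_i\le D_i$, because $\tau_{z_i}\in\mathcal L$. Each of them with $D_i>\varepsilon_n$ thus contributes at least $\sigma^2$ to (2). By (5), their number tends to infinity in probability. The right side of (2) is bounded, so the supposition has probability tending to zero. Take the smaller of the two values of $\theta$. □

**Proof of Theorem 1.**

*Step 1: rescaling.* Put $s=Q^{1/2}(z-z_0)/\sqrt{b_n}$ and $t=(\tau_{z_0}(z)-y)/b_n$. The frontier becomes a convex function $q_n$, with $q_n\to q$ locally uniformly. The data become points $(s_i,t_i)$ with $t_i=q_n(s_i)+D_i/b_n$. Each $\ell\in\mathcal L$ becomes an affine minorant $a$ of these points, and

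$$\ell(z_i)-y_i=D_i+b_n\big(q_n(s_i)-a(s_i)\big).\tag{A2}$$

The normalized error of either estimator is the largest value of $a(0)$ among its hyperplanes.

By the choice of $b_n$, the mean measure of $\{(s_i,t_i)\}$ converges on bounded sets to that of $\eta$. The points are independent and identically distributed, so their process converges to $\eta$.

Let $k_n\to\infty$ slowly, and call a DMU *deep* if $D_i>\varepsilon_n+k_nb_n$.

- If $\lambda=\infty$, take $k_n=o(\lambda_n)$. Since $\psi$ is bounded, the positions $s_i$ of the deep DMUs have intensity tending to infinity. The one nearest the origin tends to $0$ in probability.
- If $\lambda<\infty$, then $P(D>\varepsilon_n)\to0$, and uniform continuity gives $\psi(\varepsilon_n)\to0$. We can therefore arrange that $P(|D-\varepsilon_n|\le k_nb_n)=o(b_n)$. With probability tending to one, every non-deep DMU with $s_i$ in a given bounded set then has $D_i<\varepsilon_n-k_nb_n$. The positions of the deep DMUs converge to $\Pi$. The limits $\eta$ and $\Pi$ are independent, because they arise from disjoint ranges of $D_i$.

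By Skorokhod's representation, we may assume that these convergences are almost sure. We may also assume that the events just described, and that of Lemma 3, hold for all large $n$. Almost surely, the origin and all points of $\Pi$ are interior to cells. Fix such a realization.

*Step 2: facets persist.* Take a facet of $G$ with plane $a$. Let $a^n$ be the plane through the sample points that converge to its vertices, so that $a^n\to a$. Choose a ball concentric with the base and strictly larger.

For large $n$, the convex function $q_n-a^n$ is negative at the center and positive on the boundary of this ball. It is therefore positive outside the ball. Inside, convergence of the point process shows that no sample point lies below $a^n$. Thus $a^n$ is a minorant of the whole sample.

In the original coordinates, its coefficients tend to $(w_0,\beta_0)$. By Lemma 3, it belongs to $\mathcal L^*$ for every optimal solution. At interior points of its cell, it is strictly higher than any other minorant. Applying this to the facet above the origin proves (i).

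*Step 3: forced planes.* Suppose that the position of a deep DMU converges to an interior point of the cell of $a$. By Step 2 and (A2), $d_i^*=d_i=D_i-O(b_n)>\varepsilon_n$. So $a^n$ is the only plane that serves this DMU, and it belongs to every optimal solution. We call it *forced*.

If $\lambda=\infty$, the plane above the origin is forced, which proves (ii). For any $\lambda$, some DMU has $s_i\to0$, so this plane also belongs to the solution in which every DMU keeps a hyperplane attaining $d_i^*$.

Now let $\lambda<\infty$. Let $\bar a^n$ be a plane of the irredundant solution that is highest at $0$. The forced planes give $\liminf\bar a^n(0)\ge M_\lambda$.

*Step 4: no other plane matters.* The values of $\bar a^n$ at the vertices of the cell containing $0$ are bounded above, and $\bar a^n(0)$ is bounded below. Hence its slope and intercept are bounded by some $L$.

By Lemma 2, $c_s=s+O(|s|^{1/2})$ as $|s|\to\infty$. Moreover, $\Pi$ has arbitrarily distant points in every open cone. So there are finitely many points of $\Pi$ whose slopes $c_s$ have a convex hull containing $B_{L+2}$. Outside a fixed ball $B$, the maximum of the corresponding forced planes exceeds $\bar a^n$ for all large $n$.

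By irredundancy, some DMU $i=i(n)$ is served only by $\bar a^n$. Any higher plane of the solution at $s_i$ would also serve it, so $s_i\in B$. There are two cases.

- If this DMU is deep, $\bar a^n$ is the forced plane of one of the finitely many points of $\Pi$ in the closure of $B$.
- Otherwise $D_i<\varepsilon_n-k_nb_n$. By (A2), the forced plane of any fixed point of $\Pi$ serves this DMU for large $n$, and so equals $\bar a^n$.

In both cases $\bar a^n$ belongs to a fixed finite list of forced planes. Hence $\limsup\bar a^n(0)\le M_\lambda$, which proves (iii).

*Step 5: the output direction.* Let $\hat G_n$ be the rescaled estimator in (i) or (iii). It is convex and uniformly bounded near $0$, hence uniformly Lipschitz near $0$. For bounded $\sigma$, the point $(x_0,f(x_0)-\sigma b_n)$ has $z=z_0-\sigma b_n\mathbf 1$ and $s=O(\sqrt{b_n})$. It lies in the estimated technology exactly when

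$$\sigma(1-\|w_0\|_1)\ge\hat G_n(s)=\hat G_n(0)+o(1).$$

Since $1-\|w_0\|_1=1/(1+\|\nabla f(x_0)\|_1)$, the last assertion follows. □

**Proof of Theorem 2.** In this proof, $K$ denotes positive constants depending only on $m$. A quantity is *negligible* if it is $O(\lambda^{-j})$ for every $j$ as $\lambda\to\infty$.

*Step 1: lower tail.* Put $L=1+2\Lambda$. Then $|c_s|\le L\max\{1,|s|\}$, so

$$a_s(0)=G(s)-c_s\cdot s\ge-L\max\{|s|,|s|^2\}.$$

By (3), for all $t,x>0$,

$$P(M_\lambda\le-t)\le P(L>x)+\exp\!\big(-\lambda\kappa_m\min\{t/x,\sqrt{t/x}\}^m\big).\tag{A3}$$

Taking $x=\sqrt t$, and using Lemmas 1 and 2 and $M_\lambda\le G(0)$, shows that all moments are finite.

The right side of (3) is continuous and non-increasing in $\lambda$, and strictly decreasing for $t\le0$. It tends to $1$ as $\lambda\to0$, and to $P(G(0)\le t)$ as $\lambda\to\infty$. Thus $EM_\lambda$ increases continuously and strictly from $-\infty$ to $EG(0)>0$. This proves (i).

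For (ii), put $\Phi(t)=P(M_\lambda\le t<G(0))=E[e^{-\lambda A(t)};A(t)>0]$. For $k=1,2$,

$$EG(0)^k-E|M_\lambda|^k=\int_0^\infty kt^{k-1}\Phi(t)\,dt-\int_0^\infty kt^{k-1}\Phi(-t)\,dt.\tag{A4}$$

Let $\lambda\ge1$ and $t_0=\lambda^{-1/(2m)}$. For $t\ge t_0$, take $x=\lambda^{1/(4m)}(t/t_0)^{1/2}$ in (A3). This gives

$$\Phi(-t)\le K\exp\big(-\lambda^{1/(4m)}(t/t_0)^{1/4}/K\big).$$

Also, $\Phi(-t)\le\Phi(0)$ for all $t\ge0$. The second integral in (A4) is therefore at most $t_0^k\Phi(0)$ plus a negligible term.

*Step 2: the first integral.* For $0<t\le1$, raise all points of $\eta$ by $t$. Fill the vacated layer between $q$ and $q+t$ with an independent Poisson process. The resulting process $\eta'$ has the law of $\eta$; denote its quantities by primes.

Let $x=\log^2\lambda\ge1$. Suppose that $\Lambda\le x$ and that the layer has no point over $B_{14x^2}$. If $a_s(0)>0$, then $0$ and $s$ lie in the same base. So $|s|\le2R_s$, which implies $|s|<5x^2$. The facets above $B_{6x^2}$, once raised, have bases inside $B_{14x^2}$, and hence are facets of $\eta'$.

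It follows that $\{a'_s(0)>t\}$ and $\{a_s(0)>0\}$ agree in $B_{6x^2}$. By convexity, $a'_s(0)$ is non-increasing along rays from the origin, so the two sets agree everywhere up to a null set. Thus $A'(t)=A(0)>0$, and

$$\Phi(t)\ge e^{-t\kappa_m(14x^2)^m}\big(\Phi(0)-P(\Lambda>x)\big).$$

Integrate over $0<t\le x^{-2m}$. The first integral in (A4) is at least $(\log\lambda)^{-4mk}\Phi(0)/K$ minus a negligible term.

*Step 3: $\Phi(0)$ is at least a power of $1/\lambda$.* Let $\rho=\lambda^{-1/m}$, and let $\nu_0,\dots,\nu_m$ be the unit vertices of a centered regular simplex. Fix a small $\theta>0$. Suppose that $\eta$ has one point $(s_j,t_j)$ within distance $\theta\rho$ of each $(\rho\nu_j,\rho)$.

Let $\chi$ be the gauge of $\operatorname{conv}(s_j/t_j)$. It is convex, with $\chi(s_j)=t_j$ and $\chi(s)\le K|s|$. Suppose also that the bounded region $\{q(s)<t\le K|s|\}$ contains no other point of $\eta$. For large $\lambda$, these conditions hold with probability at least $\rho^{(m+1)^2}/K$.

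On this event $G\ge\chi$, with equality on the boundary of $\operatorname{conv}(s_j)$. If $s=\sigma s'$ with $\sigma>1$ and $s'$ on that boundary, then

$$\chi(s')\ge a_s(s')=\frac{G(s)}\sigma+\Big(1-\frac1\sigma\Big)a_s(0)\ge\chi(s')+\Big(1-\frac1\sigma\Big)a_s(0).$$

So $a_s(0)\le0$ outside the simplex, and $A(0)\le\kappa_m(2\rho)^m\le K/\lambda$. Hence $\Phi(0)\ge\lambda^{-(m+1)^2/m}/K$.

Together, the three steps show that (A4) is positive for large $\lambda$. □

**Proof of Lemma 4.** Say that two vertex sets *conflict* if a point of one lies in the cap of the other. Apply the Mecke formula to two disjoint vertex sets. On pairs without conflict, the joint law of the facets above $s$ and $s'$ dominates $P_s\otimes P_{s'}$, because the union of the two caps has volume at most $V(F)+V(F')$. Both are probability measures. Their total variation distance is therefore at most $(P_s\otimes P_{s'})(\text{conflict})$, and so is the covariance of the events $\{a_s(0)>t\}$ and $\{a_{s'}(0)>t\}$.

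Now let $S,S'$ be independent and uniform on $B_\rho$. By shift invariance, a conflict under the product law implies one of $2(m+1)$ events of the form $|S-S'+W|<R$. In each, $(W,R)$ is independent of $(S,S')$, and $R$ has the law in Lemma 1. The density of $S-S'$ is symmetric and log-concave. By Anderson's inequality [18], among balls of a given radius it assigns the greatest mass to the centered one. Therefore

$$\operatorname{Var}A_\rho(t)\le2(m+1)\,p(\rho)\operatorname{vol}(B_\rho)^2,\qquad p(\rho)=P(|S-S'|<R).$$

By Lemma 1, $E(R/r)^{m+2}=1$. This gives a first bound, $p(\rho)\le E(R/\rho)^m\le(r/\rho)^m$.

For a second bound, note that $p(\rho)\le p(r)$ and $P(R>1.1r)\le1.1^{-m}$. Rescale so that $S,S'\in B_1$. Then $P(|S|\le0.9)=0.9^m$. If $|S|>0.9$ and $|S-S'|\le1.1$, then

$$|S'-S/2|^2=\tfrac12\big(|S'|^2+|S-S'|^2\big)-\tfrac14|S|^2\le0.95^2,$$

which has probability at most $0.95^m$. Hence $p(\rho)\le3(0.95)^m$. The geometric mean of the two bounds proves the lemma. □

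**Proof of Theorem 3.** Put $T=(R/r)^2$. By Lemma 1, $T^{(m+2)/2}$ has mean $1$ and variance $1/(m+1)$. Hence $T\to1$ in $L^2$, and $m(T-1)\to0$ in probability. Since $E|Y|^2\le2/m$, the variables $m|c|^2/r^2$ are tight. The claim on $G(0)$ now follows from (4) and (6).

We have $\lambda\alpha\to\mu$. By (6), it suffices to study $Z=mM_\lambda/r^2$.

*Step 1: convergence in distribution.* Fix $x$, and let $t=xr^2/m$ and $\tilde R^2=(R^2-2t)_+$. The variables

$$(\tilde R/r)^m=(T-2x/m)_+^{m/2}$$

tend to $e^{-x}$ in probability. They are bounded by $e^{|x|}\max\{1,T^{(m+2)/2}\}$, and so are uniformly integrable. By (4), $EA(t)/\alpha\to e^{-x}$.

Let $\rho^2=r^2(1+2k/m)$ with $k>0$ fixed. With $U$ independent and uniform on $B_1$,

$$E[A(t)-A_\rho(t)]=\alpha\,E\big[(\tilde R/r)^m;\ |\tilde RU-c|>\rho\big].$$

We have $|\tilde RU-c|^2\le\tilde R^2+|c|^2+2\tilde R|U\cdot c|$ and $E[(U\cdot c)^2\mid c]=|c|^2/(m+2)$. Thus $m(|\tilde RU-c|^2/r^2-1)_+$ is tight. Consequently, $\limsup_mE[A(t)-A_\rho(t)]/\alpha$ tends to zero as $k\to\infty$.

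For fixed $k$, we have $\operatorname{vol}(B_\rho)\le e^k\alpha$, so Lemma 4 gives $\operatorname{Var}(A_\rho(t)/\alpha)\to0$. It follows that $A(t)/\alpha\to e^{-x}$ in probability. By (3), $P(Z\le x)\to\exp(-\mu e^{-x})$.

*Step 2: tails.* Here $K$ is independent of $m$ and $x$, and $m\ge16$. For $x>0$, (3) and (4) give

$$P(Z>x)\le\lambda\alpha\,E[T^{m/2}e^{-x/T}]\le24\lambda\alpha\,x^{-4}E\,T^{m/2+4}\le Kx^{-4}.$$

For the lower tail, take $t=-xr^2/m$ and $\rho^2=r^2(1+x/m)$. For $s\in B_\rho$, the inequality $|s+c|^2<R^2-2t$ holds whenever

$$s\cdot c\le0\qquad\text{and}\qquad m(|c|^2+r^2-R^2)/r^2<x .$$

By symmetry and tightness, this event has probability at least $1/4$ for all $x\ge x_1$, with $x_1$ independent of $m$. So $EA_\rho(t)\ge\operatorname{vol}(B_\rho)/4$. Split (3) according to whether $A_\rho(t)\ge\operatorname{vol}(B_\rho)/8$. Chebyshev's inequality and Lemma 4 give

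$$P(Z\le-x)\le e^{-\lambda\alpha(1+x/m)^{m/2}/8}+256(m+1)(0.975)^m(1+x/m)^{-m/4}\le Kx^{-4}.$$

The last inequality uses $(1+x/m)^{m/2}\ge x/2$ and $(1+x/m)^{-m/4}\le(m/x)^4$.

Thus $Z^2$ is uniformly integrable. The limit law has mean $\gamma+\log\mu$ and variance $\pi^2/6$, which proves (7).

*Step 3: optimization.* The variable $M_\lambda$ is stochastically increasing in $\lambda$. If $\lambda\alpha$ tends to $0$ or $\infty$ along a subsequence, Step 1 therefore gives $|Z|\to\infty$ in probability. The infimum in (8) is thus asymptotically attained at $\mu=e^{-\gamma}$. Dividing $(\pi^2/6)/(2\pi e)^2$ by $m^2/(4\pi e)^2$ gives (8). □

**Proof of Theorem 4.**

*Step 1: a dilation inequality.* We use an inequality of Kneser's type [19]. If finitely many balls are each dilated about their own center by a factor $\sigma\ge1$, the volume of their union grows by a factor of at most $\sigma^m$.

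To see this, let the balls have centers $c_j$ and radii $\rho_j$. Assign each point $s$ of the dilated union to the first index minimizing $|s-c_j|-\sigma\rho_j$. By the triangle inequality, the $j$-th piece is star-shaped about $c_j$. Shrinking each piece by $1/\sigma$ about its center gives disjoint subsets of the original union.

For a stationary family of balls, the same inequality holds for the probability of covering the origin. For bounded radii this follows by averaging over large windows, and the general case follows by monotone convergence.

*Step 2: low facets can be ignored.* Fix $\theta\in(0,1)$. Call a facet *low* if $R^2<(1-\theta)r^2$, that is, if $V<V_0=(m+1)(1-\theta)^{(m+2)/2}$. A low facet with $a(0)>-r^2/2$ has its center in $B_{\sqrt2r}$.

In the proof of Lemma 1, requiring the cell to contain the origin weights each facet by its cell volume $R^m\Delta$. The expected number of low facets centered in $B_{\sqrt2r}$ is therefore

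$$2^{m/2}\kappa_m\,E[\Delta^{-1}]\;E[(r/R)^m;V<V_0].$$

Let $E_0$ refer to independent uniform points $U_j$. Then

$$E[\Delta^{-1}]=\frac{E_0\Delta}{E_0\Delta^2}\le(E_0\Delta^2)^{-1/2},\qquad E_0\Delta^2=\frac{(m+1)!}{m!^2(m+2)^m}.$$

On $\{V<V_0\}$ we have $(r/R)^m\le(m+1)/V$, so the last expectation is at most $(m+1)V_0^m$. The expected number is thus at most $e^{O(m\log m)}(1-\theta)^{m^2/2}$, which tends to zero.

*Step 3: conclusion.* Consider stationary selections, along a sequence $m\to\infty$, for which $EM_{\mathcal S}^2$ is bounded. Pass to a subsequence along which $mM_{\mathcal S}/r^2$ converges in distribution to some $Z$.

The event $\{mM_{\mathcal S}/r^2>x\}$ says that the origin is covered by the balls with centers $c$ and squared radii $(R^2-2xr^2/m)_+$, taken over $\mathcal S$. Replace $x$ by $x-h$, with $h>0$. For facets that are not low, the radii grow by a factor of at most $\sigma_m$, where

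$$\sigma_m^2=1+\frac{2h/m}{1-\theta-2x/m},\qquad \sigma_m^m\to e^{h/(1-\theta)} .$$

Apply Steps 1 and 2, and then let $\theta\to0$. We obtain $P(Z>x-h)\le e^hP(Z>x)$ at continuity points, and hence everywhere by right-continuity.

Thus $x\mapsto-\log P(Z>x)$ is finite and 1-Lipschitz. It maps $Z$ to a standard exponential variable, whose variance is $1$. A 1-Lipschitz map cannot increase variance, so $EZ^2\ge1$. Fatou's lemma and (6) give the inequality of the theorem. The equality follows from Theorem 3. □
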